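# An Accuracy Floor for Parallel Scenario-Based Solvers of Generalized Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario decomposition solves a stochastic game by giving each of $S$ sampled scenarios to a worker and repeatedly averaging the workers' replies. We determine, up to a constant factor, the worst-case accuracy that such methods can reach with little communication when players have their own coupled constraints. We consider normalized games with a Lipschitz, $\mu$-strongly monotone pseudogradient ($\mu\ge0$) and Lipschitz convex constraints with a Slater margin. Let $\ell>0$ bound the sensitivity of a player's own constraints to the other players. For fixed $\ell$, an equilibrium error of order $\min\{\ell,\ell^2/\mu\}$ is attainable in $O(\sqrt{\log S})$ rounds. Guaranteeing a small constant fraction of that error requires $\Omega(S/\log S)$ bits to pass through the averaging step, whatever the workers compute. This holds with two players, quadratic costs, dimension $O(\log S)$, and i.i.d. scenarios that each consist of one linear inequality. We also determine the number of rounds needed above this floor, up to logarithmic factors, in high dimension and with subexponential communication.

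## I. Introduction

Games with uncertain constraints model agents that must act safely around one another. A standard way to handle the uncertainty is to sample scenarios and enforce the constraints of each [2]. High reliability calls for many scenarios, so one would like to process them in parallel.

Li et al. [1] proposed Scenario-Game ADMM for this purpose. Each worker solves a small game for one scenario, and an averaging step drives the workers toward agreement. Their formulation allows each player its own constraints, which may depend on the other players' decisions. This is important in applications, where agents often have different safety margins or responsibilities.

When all coupled constraints are shared, an equilibrium can be found from a monotone variational inequality [3], [4], and splitting theory applies. With player-specific coupling, monotonicity is lost. One might hope that weak coupling is harmless, or that a better consensus scheme would compensate for it. We show that coupling of strength $\ell$ instead imposes an accuracy floor of order $\psi(\ell)$, where
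$$\psi(\eta):=\min\{\eta,\ \eta^2/\mu\},$$
$\mu$ is the strong monotonicity constant, and $\psi(\eta)=\eta$ if $\mu=0$.

This paper makes three contributions, all for the normalized games of Assumption 1. The lower bounds are worst-case over scenario distributions and allow unlimited local computation. (1) We prove that reaching a small constant multiple of $\psi(\ell)$ takes nearly as much communication as collecting all the scenarios. This remains true if the scenarios are bundled onto about $\log S$ machines that communicate freely. (2) We give a consensus method that reaches error $O(\psi(\eta))$, for every $\eta\in[\ell,1]$, in $1/\eta$ rounds up to logarithmic factors. (3) We prove that order $1/\eta$ rounds are necessary in high dimension unless messages are exponentially long, even when all constraints are shared.

## II. Related Work

### A. Generalized Nash Games

Player-specific constraints lead to quasi-variational inequalities [3]. Nesterov and Scrimali [5] solve strongly monotone ones when the projection onto the moving feasible set varies slowly enough. Weak dependence of each individual constraint does not give this property, because nearly parallel constraints amplify small shifts. Bernasconi et al. [6] prove PPAD-hardness results for min-max problems with coupled constraints. Our lower bounds concern communication and need no complexity assumption.

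### B. ADMM and Parallel Methods

Besides [1], scenario decomposition has been developed for monotone stochastic variational inequalities [7] and for contingency games [8]. The multi-round lower bounds of Arjevani and Shamir [9] restrict the operations available to each machine. Those of Bubeck et al. [10] restrict access to a local oracle. Neither model covers arbitrary local computation. Assadi, Karpov and Zhang [11] prove unrestricted round lower bounds for solving low-dimensional linear programs exactly. We bound rounds in terms of accuracy. Our algorithm uses Nesterov's smoothing [12] and the accelerated mirror-prox method [13].

### C. Communication Complexity of Equilibria

The closest earlier results are the lower bounds for approximate Nash equilibria of Babichenko and Rubinstein [14] and Göös and Rubinstein [15], and for fixed points of Ganor, Karthik and Pálvölgyi [16]. They make an exponential bound like part 2 of Theorem 1 natural to expect. They do not treat i.i.d. scenarios, weak coupling, or the dependence on the number of constraints.

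Our proofs borrow several ideas. A path with forward motion inside it and backward motion around it goes back to Hirsch, Papadimitriou and Vavasis [17]. Embedding the path by a code is due to Rubinstein [18]. Planting a solution to reduce disjointness to a search problem is due to Raz and Wigderson [19]. Theorem 2 is related to multiparty disjointness under product distributions [20].

## III. Preliminaries

Player $i\in[N]$ chooses $x_i$ in a compact convex set $\mathcal X_i$. Write $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^d$. A scenario $\theta$ specifies costs $f_i(x;\theta)$, a shared constraint $g(x;\theta)\le0$, and player-specific constraints $h_i(x;\theta)\le0$. Vector constraints are covered by taking their largest component.

Given i.i.d. scenarios $\theta^1,\dots,\theta^S$, player $i$ solves
$$\min_{x_i\in\mathcal X_i}\ \frac1S\sum_{j=1}^Sf_i(x;\theta^j)\quad\text{s.t.}\quad g(x;\theta^j)\le0,\ \ h_i(x;\theta^j)\le0\quad\forall j\in[S].\tag{1}$$
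This is the scenario game of [1], with the shared constraints written separately.

**Definition 1.** A point $x\in\mathcal X$ has *error at most $\varepsilon$* if two conditions hold. Every constraint function in (1) is at most $\varepsilon$ at $x$. No player can lower its cost by more than $\varepsilon$ through a unilateral deviation that satisfies its constraints exactly.

The points of error zero are the generalized Nash equilibria. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line.

## IV. Scenario Decomposition Problem

We describe a solver only by how its workers communicate.

**Definition 2.** In a *$K$-round consensus method*, worker $j$ knows $\theta^j$. In round $k$, each worker computes an element of a fixed finite commutative monoid $\mathbb M_k$. It may use its scenario, its index, all earlier sums and public random coins in any way. The sum of the $S$ elements is then announced. The output is a function of the announced sums and the coins. The *bandwidth* is $B=\sum_{k}\lceil\log_2|\mathbb M_k|\rceil$.

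Run in finite precision, Scenario-Game ADMM and progressive hedging are consensus methods. So are methods that sum gradients or Hessians, or that select a most violated linear constraint. A method *solves* a scenario distribution to error $\varepsilon$ if its output has error at most $\varepsilon$ with probability at least $3/4$ over the samples and coins.

**Assumption 1.** Let $\mu,\ell\in[0,1]$. The set $\mathcal X$ has diameter at most $10$, and there is a point $x^\circ\in\mathcal X$ such that, for every $\theta$:

1. The pseudogradient $F(x;\theta)=[\nabla_{x_i}f_i(x;\theta)]_{i=1}^N$ is $\mu$-strongly monotone and $10$-Lipschitz on $\mathcal X$, with norm at most $10$.
2. The functions $g$ and $h_i$ are convex and $10$-Lipschitz on $\mathbb R^d$, and $h_i$ is $\ell$-Lipschitz in $x_{-i}$.
3. We have $g(x^\circ;\theta)\le-1/10$, and $h_i(x_i^\circ,x_{-i};\theta)\le-1/10$ for all $x\in\mathcal X$.

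The number $10$ is a normalization, and a larger value changes only the constants. Shared constraints may couple the players strongly. The parameter $\ell$ measures only the coupling that is not shared.

**Remark 1.** The convergence proof in [1] treats the players' stacked normal cones as a monotone operator. This can fail for any $\ell>0$. Suppose only player 1 must satisfy $x_1+\ell x_2\le0$. The stacked cone contains $(1,0)$ at the origin and $(0,0)$ at $(\ell,-1)$, and the monotonicity product of these two pairs is $-\ell$.

**Running Example.** Player 1 chooses a position $y$ and an allowance $t$. Player 2 chooses a position $z$ and wants to meet player 1. The domains are $\|y\|,\|z\|\le2$ and $|t|\le1$. For $\ell>0$ and a small absolute constant $\delta\le1/100$, put
$$\gamma=\delta\ell,\qquad \nu=\max\{\mu,\gamma\},\qquad r=\gamma/\nu.$$
The costs are deterministic:
$$f_1=t+\tfrac\nu2t^2+\nu\|y\|^2,\qquad f_2=\nu\|z-y\|^2.\tag{2}$$
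A scenario is a triple $(a,w,b)$ with $\|a\|\le1$, $\|w\|\le6$ and $|b|\le1$. It imposes one linear inequality, on player 1 only:
$$h_1=\gamma\big(\langle w+2a,z\rangle-2\langle a,y\rangle+rb\big)-t\le0.\tag{3}$$
Set $g=h_2=-1$. The pseudogradient is $\nu$-strongly monotone and $4\nu$-Lipschitz. The function $h_1$ is $8\gamma$-Lipschitz in $z$, and $h_1\le17\gamma-1$ at $(y,t)=(0,1)$. Hence Assumption 1 holds. It still holds if a scenario imposes the maximum of several functions of the form (3).

## V. Communication Complexity of Scenario Games

In each family below, the strategy sets and costs are fixed and known to the method. Only the distribution of the constraints is unknown.

**Theorem 1.** *Let $\mu\in[0,1]$ and $\ell\in(0,1]$. In each of the following cases there is a family of scenario distributions, satisfying Assumption 1 with costs (2), such that every consensus method that solves all of them to error $c\,\psi(\ell)$ obeys the stated bound, whatever its number of rounds.*

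1. *For $S\ge C$: the dimension is $O(\log S)$, each scenario is one inequality (3), and $B\ge cS/\log S$.*
2. *For $S\ge8$ and $d\ge C$: the dimension is at most $d$, each distribution is supported on at most two polyhedral scenarios, and $B\ge e^{cd}$.*

*Proof:* See the Appendix.

By part 1, a method that averages $\mathrm{poly}(d,\log S)$ bits per round needs $S/\mathrm{polylog}(S)$ rounds. This is nearly as many as reading the scenarios one at a time. By part 2, no modification of Scenario-Game ADMM within Definition 2 has bandwidth polynomial in $d$, $S$ and $1/\varepsilon$ under Assumption 1.

The obstruction also applies to the underlying chance-constrained game. Say that $x$ has *error at most $\varepsilon$ at risk level $\beta$* if two conditions hold. Each player's largest constraint value exceeds $\varepsilon$ with probability at most $\beta$. No player gains more than $\varepsilon$ in expected cost from a deviation that violates its constraints with probability at most $\beta$.

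**Corollary 1.** *Let $0<\beta\le c$ and $\ell>0$. There is a family of instances of the running example, in dimension $O(\log(1/\beta))$, on which attaining error $c\,\psi(\ell)$ at risk level $\beta$ with probability $3/4$ requires bandwidth $c/\beta$. This holds for any number of samples.*

*Proof:* See the Appendix.

A natural response is to give each machine a large bundle of scenarios and allow richer communication than averaging. This changes little.

**Theorem 2.** *Let $S\ge C$ and $\ell>0$. Suppose the sample indices are divided in advance among machines that hold at most $S/\log S$ scenarios each. The machines run any randomized protocol on a common blackboard, and the output is determined by the blackboard and the public coins. There is a family of instances of the running example, in dimension $O(\log S)$, such that solving all of them to error $c\,\psi(\ell)$ requires $cS/\log^2S$ bits in the worst case.*

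*Proof:* See the Appendix.

Above the floor, the relevant cost is the number of rounds. Longer messages do not substantially reduce it.

**Theorem 3.** *Let $\mu\in[0,1]$, $S\ge8$, $K\ge2$ and $d\ge CK^3\log K$. There is a family of two-player scenario distributions of dimension at most $d$, satisfying Assumption 1 with shared constraints only, such that every $K$-round consensus method that solves all of them to error $c\,\psi(1/K)$ has bandwidth at least $\exp(cd/K^3)$.*

*Proof:* See the Appendix.

## VI. Scenario Games via Frozen-Constraint Consensus

### A. The Algorithm

We restore monotonicity by freezing the other players' decisions inside each $h_i$. For a reference point $u\in\mathcal X$, define
$$\phi_j(x,u)=\max\Big\{g(x;\theta^j),\ \max_ih_i(x_i,u_{-i};\theta^j)\Big\},\qquad V(x,u)=\max\Big\{0,\ \max_j\phi_j(x,u)\Big\}.$$
The function $V$ is convex and $10$-Lipschitz in $x$, and $\ell$-Lipschitz in $u$. Let $F$ denote the sample average of the pseudogradients, and put $\Lambda=2000$.

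Fix $\eta\in(0,1]$ and $u^0\in\mathcal X$. Set
$$\bar\mu=\max\{\mu,\eta\},\qquad \xi=\eta^2/\bar\mu=\psi(\eta),\qquad G(x)=F(x)+(\bar\mu-\mu)(x-u^0).$$
We smooth the penalty $\Lambda V$ in two steps. With $L=\log(S+1)$, let
$$\tilde\phi_j(x,u)=\min_{x'}\Big\{\phi_j(x',u)+\frac{\|x'-x\|^2}{2\xi}\Big\},\qquad P_u(x)=\frac{\Lambda\xi}{L}\log\Big(1+\sum_{j}e^{L\tilde\phi_j(x,u)/\xi}\Big).$$
Worker $j$ obtains $\tilde\phi_j$ and its gradient from one convex program. One round of summation therefore evaluates $G$ and $\nabla P_u$.

> **Algorithm 1: Frozen-Constraint Consensus**
>
> 1. Set $T=\lceil\log_2(1/\eta)\rceil$.
> 2. For $k=0,\dots,T$, use restarted accelerated mirror-prox to find $u^{k+1}\in\mathcal X$ within distance $\xi$ of the solution of the variational inequality for $G+\nabla P_{u^k}$ on $\mathcal X$.
> 3. Return $u^{T+1}$.

### B. Accuracy of Frozen-Constraint Consensus

We first give a sufficient condition for small error.

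**Lemma 1.** *Under Assumption 1, a point $x\in\mathcal X$ has error at most $\varepsilon$ if*
$$\langle F(x),x-y\rangle+\Lambda V(x,x)-\Lambda V(y,x)\le\varepsilon\qquad\forall y\in\mathcal X.\tag{4}$$

*Proof:* See the Appendix.

Kakutani's theorem, applied to $x\mapsto\arg\min_{y\in\mathcal X}\{\langle F(x),y\rangle+\Lambda V(y,x)\}$, gives a point satisfying (4) with $\varepsilon=0$. Thus all the games above have exact equilibria.

**Theorem 4.** *Under Assumption 1, let $S\ge2$ and $\eta\in(0,1]$ with $\eta\ge\ell$. For every sample, Algorithm 1 returns a point of error at most $C\psi(\eta)$. It is a consensus method with*
$$O\big(\eta^{-1}\sqrt{\log S}\,\log^2(2/\eta)\big)$$
*rounds and bandwidth polynomial in $d$, $1/\eta$ and $\log S$.*

*Proof:* See the Appendix.

Take $\eta=\ell$ fixed and $d=O(\log S)$. By Theorems 1 and 4, a constant-factor change in the target error raises the necessary bandwidth from polylogarithmic to nearly linear in $S$.

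More generally, let $E(K,B)$ be the infimum of the errors that $K$-round consensus methods of bandwidth at most $B$ can guarantee under Assumption 1, with $S$ scenarios and dimension at most $d$.

**Corollary 2.** *If $S\ge8$, $K\ge2$, $d\ge CK^3\log K$ and $(dK\log S)^C\le B<\exp(cd/K^3)$, then*
$$c\,\psi\Big(\ell+\frac1K\Big)\ \le\ E(K,B)\ \le\ C\,\psi\Big(\ell+\frac{\sqrt{\log S}\,\log^2K}{K}\Big).$$

*Proof:* The lower bound follows from part 2 of Theorem 1, Theorem 3, and $\psi(a+b)\le4\max\{\psi(a),\psi(b)\}$. For the upper bound, apply Theorem 4 with $\eta=\max\{\ell,\ CK^{-1}\sqrt{\log S}\log^2K\}$. If this exceeds $1$, every point of $\mathcal X$ already has error $O(1)$. ∎

## VII. Conclusion and Future Work

For normalized monotone games, the unshared part of the coupling determines how accurately scenario decomposition can work with little communication. We located this accuracy up to a constant factor and gave a method that attains it. The constants are not optimized, and we report no experiments. Since the lower bounds are worst-case, they are compatible with the good performance observed in [1]. It remains open which structural conditions on the scenario distribution remove the floor, and whether the logarithmic factors in Corollary 2 are necessary.

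## Appendix

**Cited results.** We use four published facts. In the first two, protocols have public coins and err with probability at most $1/3$.

**(F1) Disjointness [21].** Alice and Bob hold subsets of $[n]$ with at most one common element. Deciding whether the sets intersect requires $\Omega(n)$ bits.

**(F2) Pointer chasing [22], [23].** Alice and Bob hold maps $\pi_A,\pi_B:[M]\to[M]$. Let $\pi_i=\pi_A$ for odd $i$ and $\pi_i=\pi_B$ for even $i$. Put $p_0=1$ and $p_i=\pi_i(p_{i-1})$. Computing the parity of $p_k$ with at most $k-2$ messages requires $cM/k^2-Ck\log M$ bits.

**(F3) Occupancy [24].** When balls are thrown independently into bins, the indicators that given disjoint sets of bins stay empty are negatively associated.

**(F4) Accelerated mirror-prox [13].** Let $Z$ be compact and convex, of diameter at most $2R$. Let $P$ be convex with $L_P$-Lipschitz gradient, and let $G$ be monotone and $L_G$-Lipschitz. After $k$ steps, each using $O(1)$ evaluations and projections, the method returns $x\in Z$ with
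$$P(x)-P(y)+\langle G(y),x-y\rangle\le C\big(L_P/k^2+L_G/k\big)R^2\qquad\forall y\in Z.$$

We also use two elementary observations.

*Codes.* By Hoeffding's inequality for random sign vectors, any dimension at least $4\alpha^{-2}\log M$ contains $M$ unit vectors whose pairwise inner products are at most $\alpha$ in absolute value. We call such a family an *$\alpha$-code*.

*Simulation.* Suppose each scenario is known to Alice or to Bob, according to a public assignment. They can run a consensus method by exchanging partial sums. This takes $2B$ bits and $K+1$ alternating messages, where message $k$ carries the sender's partial sums for rounds $k-1$ and $k$. Both parties learn the output.

**Proofs.** The proofs of Theorems 1 and 2 rest on three lemmas about the following graphs.

Take $n$ directed *chains* $(i,1)\to\dots\to(i,7)$. A *link* $i\to i'$ is an edge $(i,7)\to(i',1)$. A *chain graph* consists of the chains and some links, such that each chain has at most one incoming and one outgoing link, and no link enters chain $1$. Its components are paths, and cycles of length at least $7$.

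Put $s=(1,1)$. A vertex is *loose* if it has no successor, or if it differs from $s$ and has no predecessor. A chain containing a loose vertex is *broken*.

Write $v^-$ and $v^+$ for the predecessor and successor of $v$. For a probability vector $p$ on the vertices, define
$$W_v=p_{v^-}+p_v+p_{v^+},\qquad D_v=(p_{v^-}-p_{v^+})/100,$$
where a missing neighbor has mass zero. Each vertex that is not loose carries two *actions*, and $s$ carries one more.

| Action | Score |
|---|---|
| forward at $v$ | $2(W_v+D_v)-0.8$ |
| backward at $v$ | $W_v-D_v$ |
| home, at $s$ | $0.6$ |

**Lemma 2.** *Let $\lambda$ be a probability distribution on the actions, and let $p_v$ be its total weight at $v$. Suppose every action in the support of $\lambda$ scores within $0.001$ of the best score. Then $p_v>1/6$ at some vertex of a broken chain.*

*Proof:* Call $v$ *active* if its forward or backward action is in the support. The best score is at least $0.6$ and $|D_v|\le0.01$, so every active vertex has $W_v>1/2$.

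If an active vertex has a loose neighbor, it is $(i,2)$ or $(i,6)$ for a broken chain $i$. Its window $\{v^-,v,v^+\}$ lies in that chain, and the claim follows. We now assume that no active vertex has a loose neighbor, and derive a contradiction.

The windows of any two active vertices intersect, since each has mass above $1/2$. Cycles have length at least $7$, so all active vertices lie among three consecutive vertices.

*Case 1: some forward action is in the support.* Comparing it with the backward action at the same vertex $v$ gives $W_v\ge0.769$. Its score then exceeds $0.7$, so home is not in the support. All the mass is therefore on active vertices.

Consequently $W_u=1$ for some $u$ that is active or lies between two active vertices. This $u$ is not loose, and its forward score is at least $1.18$. Backward scores are at most $1.01$, so the support contains only forward actions.

Let $v$ now be the first active vertex, so that $p_{v^-}=0$. Then
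$$(W_{v^+}+D_{v^+})-(W_v+D_v)\ \ge\ \frac{p_v+p_{v^+}}{100}=\frac{W_v}{100}>0.005.$$
The forward action at $v^+$ exists and beats the one at $v$ by more than $0.001$. This is a contradiction.

*Case 2: no forward action is in the support.* If $p_s=1$, forward at $s$ scores $1.2$, while every supported action scores at most $1$. So some active vertex differs from $s$.

Let $v$ be the last active vertex. Since $s$ has no predecessor, neither $v$ nor $v^+$ equals $s$. Hence $p_{v^+}=0$, and $v^-$ exists and is not loose. As before,
$$(W_{v^-}-D_{v^-})-(W_v-D_v)\ \ge\ \frac{p_{v^-}+p_v}{100}=\frac{W_v}{100}>0.005,$$
which is again a contradiction. ∎

We next turn actions into inequalities. Fix a $\delta$-code $(e_v)$ indexed by the $7n$ vertices, in dimension $O(\log n)$. An action at $v$ has a score of the form $\sum_u\omega_up_u+b$, with $\sum_u|\omega_u|\le6$. Associate with it the inequality (3) with
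$$a=e_v,\qquad w=\sum_u\omega_ue_u,$$
and the same $b$.

For $x=(y,t,z)$, let $\mathcal L(x)$ be the list of chains that contain a vertex $v$ with $\langle e_v,y\rangle\ge r/7$. If there are more than eight such chains, let $\mathcal L(x)$ be empty.

**Lemma 3.** *Let $\delta$ be a sufficiently small absolute constant. Consider the running example whose inequalities are those of all actions of a chain graph. If $x$ has error at most $\varepsilon:=\delta^4\psi(\ell)$, then $\mathcal L(x)$ contains a broken chain.*

*Proof:* Note that $\varepsilon\le\delta^2\psi(\gamma)=\delta^2\nu r^2$.

With $z$ fixed, let $(\hat y,\hat t)$ minimize $f_1$ subject to the inequalities (3) alone. The KKT conditions give multipliers $\kappa_j\ge0$, supported on tight inequalities, with
$$\sum_j\kappa_j=1+\nu\hat t,\qquad \hat y=r\sum_j\kappa_ja_j.$$
The point $(0,17\gamma)$ is feasible, so $\hat t\le17\gamma$. Hence $\|\hat y\|\le2$, and the home inequality gives $\hat t\ge-8\gamma$. Thus $(\hat y,\hat t)$ lies in $\mathcal X_1$ and is an admissible deviation.

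The point $(y,t+\varepsilon)$ satisfies all the inequalities, and
$$f_1(y,t+\varepsilon)\le f_1(y,t)+3\varepsilon\le f_1(\hat y,\hat t)+4\varepsilon.$$
Strong convexity gives $\nu\|y-\hat y\|^2\le4\varepsilon$. Player 2 may deviate to $y$, so $\nu\|z-y\|^2\le\varepsilon$.

Put $\lambda_j=\kappa_j/(1+\nu\hat t)$. Define $p$ from $\lambda$ as in Lemma 2, and let $q=\sum_vp_ve_v$. The preceding bounds show that $\hat y/r$, $y/r$ and $z/r$ are all within $O(\delta)$ of $q$. The code property gives $|\langle e_v,q\rangle-p_v|\le\delta$ for every $v$. Therefore, uniformly over actions $j$,
$$\langle w_j+2a_j,z/r\rangle-2\langle a_j,\hat y/r\rangle+b_j=\mathrm{score}_j(p)+O(\delta).$$
Tight inequalities maximize the left side. For small $\delta$, Lemma 2 therefore applies to $\lambda$.

Finally, $\langle e_v,y/r\rangle=p_v+O(\delta)$. Every vertex with $p_v>1/6$ passes the test defining $\mathcal L(x)$. Every vertex that passes has $p_v\ge1/8$, so at most eight pass. ∎

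Let $\sigma,\tau$ be independent uniform permutations of $[n]$, conditioned on $\tau(n)=1$. For $k<n$, *link $k$* means $\sigma(k)\to\tau(k)$. It accounts for four actions, two at each endpoint. Let $\Gamma_0$ be the chain graph with all $n-1$ links, and let $\Gamma_k$ be $\Gamma_0$ with link $k$ removed.

**Lemma 4.** *Fix $k\in[n-1]$. Let $\mathcal L$ be a random list whose conditional law given $(\sigma,\tau)$ is unchanged when $\sigma(k)$ and $\sigma(n)$ are exchanged. If $\mathcal L$ contains a broken chain of $\Gamma_k$ with probability at least $0.74$, then it meets $\{\sigma(k),\tau(k)\}$ with probability at least $0.37$.*

*Proof:* The broken chains are $\sigma(n)$, $\sigma(k)$ and $\tau(k)$. The exchange preserves the law of $(\sigma,\tau)$, so $\mathbb P(\sigma(n)\in\mathcal L)=\mathbb P(\sigma(k)\in\mathcal L)$. A union bound finishes the proof. ∎

*Proof of Theorem 1:* Alice and Bob hold $U_A,U_B\subseteq[n-1]$ with at most one common element. They draw $\sigma,\tau$ from public coins and fill a list of slots with inequalities.

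- The public slots contain the home action, the other two actions at $s$, and the actions at $(i,2),\dots,(i,6)$ for all $i$.
- Alice has four slots for each $k<n$. They contain the actions of link $k$ if $k\notin U_A$, and copies of home otherwise.
- Bob has four slots for each $k<n$, filled in the same way using $U_B$.

There are $m\le18n$ slots. Together they contain exactly the actions of $\Gamma_0$ if the sets are disjoint, and those of $\Gamma_k$ if $U_A\cap U_B=\{k\}$.

For part 1, a scenario is the content of a uniformly random slot. Take the largest $n$ with $m\log(100m)\le S$, so that $n=\Theta(S/\log S)$. Then every slot is sampled with probability at least $0.99$.

The parties draw the workers' slot indices from public coins, assign the public slots to Alice, and simulate the method. Let $x$ be its output. For each $i\in\mathcal L(x)$, they test whether $\sigma^{-1}(i)$ or $\tau^{-1}(i)$ lies in $U_A\cap U_B$. The total cost is $2B+O(1)$ bits.

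This test never reports a false intersection. Suppose $U_A\cap U_B=\{k\}$. By Lemma 3, $\mathcal L(x)$ contains a broken chain with probability at least $0.74$. Exchanging $\sigma(k)$ and $\sigma(n)$ changes no slot. By Lemma 4, the test finds $k$ with probability at least $0.37$. Three repetitions therefore solve disjointness, and (F1) gives $B=\Omega(n)$.

For part 2, use two equally likely scenarios. One imposes all the public inequalities and all of Alice's. The other imposes all of Bob's. Both are sampled with probability at least $1-2^{-7}>0.99$. The same argument gives $B=\Omega(n)$, and dimension $d$ allows $n=e^{\Omega(d)}$. ∎

*Proof of Corollary 1:* Use the distributions of part 1, with the largest $n$ for which $m<1/\beta$. Every slot has probability greater than $\beta$. Error at risk level $\beta$ is therefore the same as error in the game with all the slots. The same reduction gives $B=\Omega(n)=\Omega(1/\beta)$ for any $S$. ∎

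*Proof of Theorem 2:* Take $n$ as in part 1 of Theorem 1. Let $\mathcal D_k$ be the uniform distribution on the inequalities of $\Gamma_k$. For $k\ge1$, it is $\mathcal D_0$ conditioned on avoiding the four actions of link $k$. It is unchanged by exchanging $\sigma(k)$ and $\sigma(n)$.

Write $\mathbb P_k$ for the law of a run on samples from $\mathcal D_k$, and $\mathcal L$ for the list obtained from its output. By Lemmas 3 and 4, on average over $\sigma,\tau$ and all the protocol's coins,
$$\frac1{n-1}\sum_{k=1}^{n-1}\mathbb P_k\big(\mathcal L\cap\{\sigma(k),\tau(k)\}\ne\emptyset\big)\ge0.37.\tag{5}$$
Fix $\sigma,\tau$ and coins for which (5) holds. Let $\Pi$ be the transcript, of length at most $B$.

Merge the machines into $J=O(\log S)$ groups with at most $2S/\log S$ samples each. Let $A_{jk}$ be the event that group $j$ draws no action of link $k$. Its probability $\rho_j=\mathbb P_0(A_{jk})$ does not depend on $k$. Moreover $\rho_j\ge c$, because $\Gamma_0$ has $\Theta(S/\log S)$ actions.

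The inputs that produce a given transcript form a product set. The groups' samples thus remain independent given $\Pi$, and
$$\frac{\mathbb P_k(\Pi=\pi)}{\mathbb P_0(\Pi=\pi)}=\prod_{j=1}^J\frac{\mathbb P_0(A_{jk}\mid\Pi=\pi)}{\rho_j}.$$
Put $\Delta_{jk}=(\rho_j-\mathbb P_0(A_{jk}\mid\Pi))_+$. For nonnegative numbers $t_j$ we have $1-\prod_jt_j\le\sum_j(1-t_j)_+$. Hence the total variation distance between the two transcript laws satisfies
$$\mathrm{TV}_k\le C\sum_j\mathbb E_0\Delta_{jk}.\tag{6}$$

By (F3) and Hoeffding's lemma, for all $\alpha_k\ge0$,
$$\mathbb E_0\exp\Big(\sum_k\alpha_k(\rho_j-\mathbf 1_{A_{jk}})\Big)\le\exp\Big(\sum_k\alpha_k^2/8\Big).$$
Let $\mathrm{KL}_j$ be the relative entropy of the law of group $j$'s samples given $\Pi$, with respect to their prior law. For each transcript, the Gibbs variational inequality with $\alpha_k=4\Delta_{jk}$ gives $2\sum_k\Delta_{jk}^2\le\mathrm{KL}_j$.

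By conditional independence, $\sum_j\mathbb E_0\mathrm{KL}_j$ is the mutual information between the samples and $\Pi$. It is therefore at most $B$. Cauchy–Schwarz and (6) now give
$$\frac1{n-1}\sum_k\mathrm{TV}_k\le C\sqrt{JB/n}.$$

Any list of at most eight chains meets $\{\sigma(k),\tau(k)\}$ for at most $16$ values of $k$. Comparing each $\mathbb P_k$ with $\mathbb P_0$, the left side of (5) is at most $16/(n-1)+C\sqrt{JB/n}$. Thus $B=\Omega(n/J)=\Omega(S/\log^2S)$. ∎

*Proof of Theorem 3:* Let $k$ be the odd number in $\{K+3,K+4\}$, and put $m=k+1$. In this proof set
$$\nu=\max\{\mu,1/m\},\qquad r=\frac1{8\nu m},\qquad \alpha=\frac r{\sqrt m},\qquad \zeta=\frac rm=\frac{\psi(1/m)}8.$$
Take a $\frac1{32m}$-code $e_1,\dots,e_M$ in dimension $\lfloor(d-2)/m\rfloor$, with $M=\exp(\Theta(d/m^3))$.

Player 1 chooses $t\in[-1,1]$ and $y=(y_0,\dots,y_k)$ with $\|y\|\le1$. Its cost is $f_1=t+\frac\nu2(t^2+\|y\|^2)$. Player 2 minimizes $\frac\nu2z^2$ over $[-1,1]$.

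Given an instance of (F2), define
$$\varphi_0=\alpha-\langle e_1,y_0\rangle,\qquad \varphi_{k+1}=\max_{p\text{ odd}}\langle e_p,y_k\rangle,$$
$$\varphi_i=\max_{p\in[M]}\big\{\langle e_p,y_{i-1}\rangle-\langle e_{\pi_i(p)},y_i\rangle\big\}\qquad(1\le i\le k).$$
Let $\Phi_A$ be the sum of the $\varphi_i$ with odd index, and $\Phi_B$ the sum of those with even index. Alice knows $\Phi_A$ and Bob knows $\Phi_B$. Each is a maximum of affine functions whose gradients consist of $m$ unit blocks, so each is convex and $\sqrt m$-Lipschitz.

The two equally likely scenarios have $g=\Phi_A/\sqrt m-t$ and $g=\Phi_B/\sqrt m-t$, with $h_1=h_2=-1$. Assumption 1 holds with $\ell=0$ and Slater point $(y,t,z)=(0,1,0)$. Suppose both scenarios are sampled and $x$ has error at most $\zeta/10$.

*If $p_k$ is odd,* take $p=p_{i-1}$ in each $\varphi_i$ with $i\ge1$. The sum telescopes, so $\Phi_A+\Phi_B\ge\alpha$. Adding the two constraints gives $t\ge\zeta/2-\zeta/10>\zeta/3$.

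*If $p_k$ is even,* consider the deviation $y_i=\alpha e_{p_i}$, which has norm $r$. The code property gives $\varphi_i\le\alpha/(16m)$ for every $i$. Each of $\Phi_A,\Phi_B$ has at most $m$ terms, so the deviation is feasible with allowance $\zeta/16$. Since $\nu r^2/2=\zeta/16$, its cost is at most $\zeta/7$. Hence $t\le f_1(x)\le\zeta/7+\zeta/10<\zeta/3$.

Comparing $t$ with $\zeta/3$ therefore gives the parity of $p_k$ with probability at least $3/4-2^{-7}>2/3$. The simulation uses $K+1\le k-2$ messages. By (F2) and $d\ge CK^3\log K$, we obtain $B\ge\exp(cd/K^3)$. Finally, $\zeta/10\ge c\,\psi(1/K)$. ∎

*Proof of Lemma 1:* Put $v=V(x,x)$ and $y=(x+10vx^\circ)/(1+10v)$. Convexity and the Slater condition give $V(y,x)=0$, and $\|x-y\|\le100v$. Then (4) yields $(\Lambda-1000)v\le\varepsilon$, so $v\le\varepsilon$.

Now let $y=(y_i,x_{-i})$ be a feasible deviation of player $i$. The terms of $V(y,x)$ that come from $g$ and $h_i$ are nonpositive. The remaining terms are the same as in $V(x,x)$. Hence $V(y,x)\le v$, and (4) gives $\langle F_i(x),x_i-y_i\rangle\le\varepsilon$. Monotonicity makes each cost convex in the player's own variable, so this quantity bounds the player's gain. ∎

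*Proof of Theorem 4:* The standard bounds for the Moreau envelope and for log-sum-exp show that $P_u$ is convex and that $|P_u-\Lambda V(\cdot,u)|\le C\xi$. They also show that $\nabla P_u$ has Lipschitz constant $L_P=O(L/\xi)$. The operator $G$ is $\bar\mu$-strongly monotone and $11$-Lipschitz.

*Inner loop.* Let $x^*$ solve the variational inequality for $G+\nabla P_u$ on $\mathcal X$. Suppose we know a point of $\mathcal X$ within distance $R$ of $x^*$. Apply (F4) on the intersection of $\mathcal X$ with the ball of radius $R$ about that point, and let $x$ be the result.

At $y=(x+x^*)/2$, the left side of (F4) is at least
$$\langle G(y)+\nabla P_u(y),\,y-x^*\rangle\ge\tfrac{\bar\mu}4\|x-x^*\|^2.$$
Thus $\|x-x^*\|\le R/4$ after
$$O\big(\sqrt{L_P/\bar\mu}+1/\bar\mu\big)=O\big(\sqrt L/\eta\big)$$
steps. We allow a further $R/4$ for rounding and restart with $R/2$. Since $\xi\ge\eta^2$, distance $\xi$ is reached after $O(\log(2/\eta))$ restarts. Multiplying by $T+1$ gives the stated number of rounds.

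*Bandwidth.* On $\mathcal X$ we have $\tilde\phi_j\le100$, so the transmitted numbers have $O(L/\xi)$ bits before the binary point. The denominator of $\nabla P_u$ is at least $1$. Each step consists of projections, convex combinations and Lipschitz evaluations, so it multiplies rounding errors by at most a polynomial in $L/\xi$. Polynomially many bits in $1/\eta$, $L$ and $\log d$ per coordinate therefore keep each restart within $R/4$ of its exact run.

*Outer loop.* By convexity, $\langle G(x^*),x^*-y\rangle+P_u(x^*)-P_u(y)\le0$ for all $y\in\mathcal X$. Take $u=u^k$, and replace $P_u$ by $\Lambda V(\cdot,u)$ and $x^*$ by $u^{k+1}$. This gives
$$\langle G(u^{k+1}),u^{k+1}-y\rangle+\Lambda V(u^{k+1},u^k)-\Lambda V(y,u^k)\le C\xi\qquad\forall y\in\mathcal X.\tag{7}$$

Put $\Delta_k=\|u^{k+1}-u^k\|$ and $\bar r=\eta/\bar\mu$, so that $\bar r\ge\eta$ and $\xi=\eta\bar r$. Add (7) at index $k$ with $y=u^{k+2}$ to (7) at index $k+1$ with $y=u^{k+1}$. Strong monotonicity and the $\ell$-Lipschitz dependence of $V$ on its second argument give
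$$\bar\mu\Delta_{k+1}^2\le2\Lambda\ell\Delta_k+C\xi.$$
Since $\ell\le\eta$, we get $\Delta_{k+1}^2\le C(\bar r\Delta_k+\bar r^2)$. Hence $\Delta_{k+1}\le\Delta_k/2+C\bar r$. As $\Delta_0\le10$ and $2^{-T}\le\bar r$, it follows that $\Delta_T\le C\bar r$.

Consider (7) at $k=T$. Replacing the reference point $u^T$ by the output $u^{T+1}$ costs at most $2\Lambda\ell\Delta_T\le C\xi$. Replacing $G$ by $F$ costs at most $100(\bar\mu-\mu)\le100\xi$. Thus (4) holds with $\varepsilon=C\xi$, and Lemma 1 completes the proof. ∎
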